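# Identification of Treatment Effects through Data Fusion: Three Sources Are Tractable and Four Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a causal effect is to be learned from a causal diagram and several data sources. Each source records only some of the variables, may randomize some of them, and may come from a population in which specified mechanisms differ. We study identification over strictly positive models whose state spaces are finite but of unrestricted size. For at most three sources, we prove that the effect is identified if and only if an explicit system of linear equations has an integer solution, which can be checked in polynomial time. Negative entries of the solution play the role of the first stage in two-sample instrumental variable estimation. For fixed state spaces, every effect identified from three sources can be estimated at the root-$n$ rate, with no condition on instrument strength. For four sources, we prove that identification is undecidable. This remains true for the average effect of a binary treatment on a binary outcome when all four sources are observational samples of one population.

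## 1 Introduction

Treatment and outcome are often recorded in different data sets. Two-sample instrumental variable methods connect the data sets through an instrument recorded in both (Klevmarken, 1982; Angrist and Krueger, 1992). Sun and Miao (2022) gave sufficient conditions under which this design identifies the average treatment effect, allowing the two populations to differ. Their work raises a general question. Given what each source records and which mechanisms the populations share, when is an effect identified?

For a single source and a causal diagram, the answer is given by the do-calculus of Pearl (1995) and the algorithm of Tian and Pearl (2002), which Shpitser and Pearl (2006) and Huang and Valtorta (2006) proved complete. Complete algorithms also exist for several sources that all record the same variables (Lee, Correa and Bareinboim, 2019; Kivva et al., 2022); see Bareinboim and Pearl (2016) for a review of data fusion.

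Less is known when the recorded variables differ. Lee and Bareinboim (2020) gave a sufficient criterion. Lee and Shpitser (2020) proved completeness for a special class of margins. Tikka, Hyttinen and Karvanen (2021) gave a search over do-calculus derivations and left its completeness open. Kivva, Novik and Kiyavash (2026) recently showed that the do-calculus is incomplete under a general formulation of identifiability.

In this paper we determine exactly how many sources can be handled by a complete algorithm, for strictly positive models on finite state spaces of unrestricted size. The starting point is that a two-sample instrumental variable estimator *removes* one mechanism from a composite of two. We therefore let the information from each source enter with an integer multiplicity, possibly negative. For up to three sources this gives a necessary and sufficient condition, for every diagram and every pattern of recorded variables (Theorem 1). It also gives uniform root-$n$ estimation (Theorem 2). For four sources, no algorithm decides identification (Theorem 3). To our knowledge, neither the three-source criterion nor the four-source impossibility result has appeared before. Proofs are in the Appendix.

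## 2 Model

### 2.1 Primary population

Let $G$ be a finite directed acyclic graph with vertex set $V$, and write $\mathrm{pa}(v)$ for the parents of $v$. Unmeasured confounders are included as vertices.

**Assumption 1 (Causal diagram and positivity).** Each variable $X_v$ takes values in a finite set $\mathcal X_v$. In the primary population it is generated by a strictly positive mechanism $k_v(x_v\mid x_{\mathrm{pa}(v)})$.

Let $D$ and $Y\neq\emptyset$ be disjoint sets of treatment and outcome vertices. Let $W$ consist of $Y$ and its ancestors in the graph obtained by deleting $D$, and put $H=W\setminus Y$. All parents of vertices in $W$ lie in $W\cup D$. The estimand is

$$
\psi(y,d)=\mathrm{pr}\{X_Y=y\mid \mathrm{do}(X_D=d)\}=\sum_{x_H}\prod_{v\in W}k_v(x_v\mid x_{\mathrm{pa}(v)}).
\tag{1}
$$

For a binary treatment and outcome, the average treatment effect is $\Delta=\psi(1,1)-\psi(1,0)$.

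### 2.2 Auxiliary populations

Source $i\in\{1,\dots,m\}$ is described by three sets of vertices. It records the variables in $S_i$ and randomizes those in $I_i\subseteq S_i$. Its mechanisms may differ from those of the primary population on a set $R_i\supseteq I_i$. Let $G_i$ be $G$ with the arrows into $I_i$ removed.

**Assumption 2 (Shared mechanisms).** The law of the data from source $i$ is

$$
P_i(x_{S_i})=\sum_{x_{V\setminus S_i}}\prod_{v\in V}k_v^{(i)} .
$$

Here $k_v^{(i)}=k_v$ for $v\notin R_i$. For $v\in R_i$, $k_v^{(i)}$ is an arbitrary strictly positive mechanism given the parents of $v$ in $G_i$.

An observational sample of the primary population has $R_i=\emptyset$. We call $G$, $D$, $Y$ and the sets $(S_i,I_i,R_i)$ the *design*. A *model* is a choice of state spaces and mechanisms satisfying Assumptions 1 and 2.

**Definition 1.** The effect is *identified* if any two models with the same state spaces and the same laws $P_1,\dots,P_m$ have the same $\psi$.

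### 2.3 Nonparametric identification

Fix a source $i$. Join $u,v\in W$ whenever $u\to v$ in $G$ and $u\in H\setminus S_i$. The connected components of $W$ are the *pieces* of source $i$. A piece $C$ is *visible* if

$$
C\cap R_i=\emptyset\qquad\text{and}\qquad \{C\cup\mathrm{pa}(C)\}\cap(Y\cup D)\subseteq S_i .
$$

For a visible piece, $C\setminus S_i\subseteq H$ and $\mathrm{pa}(C)\setminus C\subseteq S_i$. Hence

$$
q_C=\sum_{x_{C\setminus S_i}}\prod_{v\in C}k_v
$$

is a function of recorded variables only.

To test whether source $i$ reveals $q_C$, we use the procedure of Tian and Pearl (2002). Call an arrow of $G_i$ *linking* if its tail is not in $S_i$. Start with $T=V$ and repeat the following two steps until $T$ stops changing.

1. Replace $T$ by $C$ together with its ancestors in the subgraph of $G_i$ induced by $T$.
2. Replace $T$ by the component that contains $C$ when the vertices of $T$ are joined by linking arrows.

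**Definition 2.** A visible piece $C$ is a *block* of source $i$ if the procedure ends with $T=C$. Blocks of different sources count as distinct even if they are equal as sets.

**Lemma 1.** If $B$ is a block of source $i$, then $q_B$ is obtained from $P_i$ by sums, products and quotients, in a way that depends only on the design.

Our first main result follows.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $m\le 3$. The effect is identified if and only if there are integers $c_B$, one for each block, such that

$$
\sum_{B\ni v}c_B=1\qquad\text{for every }v\in W.
\tag{2}
$$

This condition can be decided in time polynomial in the size of $G$.

The condition is necessary for every $m$. If it fails and $D$ has a child in $W$, then two models with the same source laws differ in a treatment contrast $\psi(y,d)-\psi(y,d')$.

**Remark 1.** Sufficiency is proved by changing one model into another, one block at a time. A block can be changed only when all its mechanisms currently come from the same model. Equation (2) says only that the changes add up correctly. The main point is that with three sources they can always be put in a legal order (Lemma 2).

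**Remark 2.** Sufficiency holds for any prescribed state spaces. The counterexamples behind necessity may need many categories. Knowledge of the number of categories is an additional assumption, and it can identify further effects.

## 3 Estimation

For positive functions on a common finite set, let $\rho(f,g)=\max|\log f-\log g|$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $m\le3$, and $(c_B)$ is an integer solution of (2). Any two models with the same state spaces satisfy

$$
\rho(\psi,\psi')\le\sum_B|c_B|\,\rho(q_B,q_B')\le C\max_i\rho(P_i,P_i'),
\tag{3}
$$

where $C$ depends only on the design and the chosen solution.

Now fix the state spaces and draw at least $n$ independent observations from each source. Choose a model whose largest cell discrepancy from the empirical tables is within $1/n$ of the infimum, and let $\hat\psi$ be its value of (1). Let $N$ be the total number of cells, let $\kappa$ be the smallest true cell probability, and put

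$$
\eta=\{2\log(2N/\alpha)/n\}^{1/2}+1/n .
$$

If $\eta\le\kappa/2$, then $\max_{y,d}|\hat\psi-\psi|\le 2C\eta/\kappa$ with probability at least $1-\alpha$.

**Remark 3.** The bound depends on the true model only through the observed cell probabilities. It does not deteriorate when an instrument is weak or irrelevant. The constant $C$ may be large, and we make no claim about the cost of fitting the model.

## 4 Four sources

With one more source, no effective criterion exists.

**Theorem 3.** Under Assumptions 1 and 2, no algorithm decides whether the effect is identified in a design with four sources. This remains true for designs with all the following properties:

* the four sources are observational samples of the primary population;
* every variable is recorded in at least one source;
* $D$ and $Y$ are single vertices, $D$ has no parents, and no source records both.

It also remains true if the treatment and outcome are required to be binary and only $\Delta$ is sought, with the other state spaces left unrestricted.

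Repeating a source extends the result to every $m\ge4$.

**Remark 4.** Non-identification can always be confirmed by a finite search. One enumerates the sizes of the state spaces and applies Tarski's (1951) decision procedure for the real numbers. Theorem 3 therefore implies that, for four sources, no sound proof system with mechanically checkable derivations proves every identified effect. In particular, no finite list of checkable rules added to the do-calculus can be complete.

## 5 Comparison to some existing results

With one source, (2) says that every piece is a block. This is the classical criterion.

With two sources, exactly one of any two integers that sum to one is positive. The blocks with $c_B>0$ therefore partition $W$, and

$$
\psi=\sum_{x_{H'}}\prod_{B:\,c_B>0}q_B ,
$$

where $H'$ consists of the vertices of $H$ not already summed inside these $q_B$. Assembling identified factors in this way is the approach of Lee and Bareinboim (2020).

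With three sources, negative coefficients become necessary. Consider

$$
D\to Z\to M\to Y,\qquad S_1=\{D,M\},\quad S_2=\{Z,M\},\quad S_3=\{Z,Y\},
$$

with all samples observational. Sources 2 and 3 form a two-sample instrumental variable design for the exposure $M$, and $D$ is a policy that acts through the instrument $Z$. The blocks are $\{Z,M\}$, $\{M\}$ and $\{M,Y\}$. They contain no partition of $W=\{Z,M,Y\}$, but (2) has the solution $(1,-1,1)$. For binary variables and a relevant instrument,

$$
\Delta=\{E(M\mid D=1)-E(M\mid D=0)\}\,
\frac{E(Y\mid Z=1)-E(Y\mid Z=0)}{E(M\mid Z=1)-E(M\mid Z=0)} .
\tag{4}
$$

The coefficient $-1$ corresponds to the denominator of the Wald ratio. Theorems 1 and 2 show that $\Delta$ is identified and uniformly root-$n$ estimable even as that denominator tends to zero.

No do-calculus derivation yields this effect. Such a derivation expresses each interventional probability through sums, products and quotients of cell probabilities, so the result is finite at all positive tables. Mutually consistent triples of binary tables have seven free parameters: four means and three slopes. The model fills an open subset of this space, because its three slopes $b_1,b_2,b_3$ give the observed slopes $b_1b_2$, $b_2$ and $b_2b_3$. Any valid rational formula must therefore equal (4) identically. But (4) has poles at positive tables.

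Finally, take the diagram of Sun and Miao (2022), with an unmeasured common cause of treatment and outcome, and their two samples. Neither source has a visible piece containing the outcome, so (2) fails. Some non-graphical restriction, such as their orthogonality assumption, is thus indispensable in that design.

## 6 Discussion

Theorems 1 and 3 place the boundary of algorithmic identification between three and four sources. With four or more, a complete method must restrict the designs or use assumptions beyond the diagram. Condition (2) remains a fast necessary test.

Our results do not cover selection on the values of variables, continuous variables, or functional restrictions such as orthogonality. Efficiency theory for the three-source estimands, including points at which a first stage vanishes, is a natural next problem.

## Appendix

A *bit vector* assigns 0 or 1 to each element of a set covered by blocks. A block on which the vector is constant may be *flipped*, which changes all its bits.

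### Proof of Lemma 1

This is the argument of Tian and Pearl (2002). Work in $G_i$. For any set $T$ with $\mathrm{pa}(T)\setminus T\subseteq S_i$, put $q_T=\sum_{x_{T\setminus S_i}}\prod_{v\in T}k_v^{(i)}$. Then $q_V=P_i$, and both steps of the procedure preserve the condition on $T$.

Suppose $T'\subseteq T$ contains all parents in $T$ of its members. Summing $q_T$ over the recorded variables in $T\setminus T'$ gives $q_{T'}$. This handles step 1.

For step 2, order $T$ topologically and let $T_j$ consist of its first $j$ vertices. Each $q_{T_j}$ is a sum of values of $q_T$, as just shown. An unrecorded variable occurs only in the mechanisms of its own component. Hence $q_{T_j}=\prod_K q_{K\cap T_j}$, where $K$ runs over the components. It follows that $q_K$ is the product of $q_{T_j}/q_{T_{j-1}}$ over those $j$ whose $j$th vertex lies in $K$.

At the end $T=B$, and $k_v^{(i)}=k_v$ on $B$. ∎

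### A rounding lemma

**Lemma 2.** Suppose $m\le3$ and $(c_B)$ is an integer solution of (2). The all-zero vector on $W$ can be changed into the all-one vector by flips, with block $B$ flipped exactly $|c_B|$ times.

Rounding an integer solution of three-term equations also underlies the algorithm of Brakensiek and Guruswami (2021) for promise satisfiability. Here we need a whole path of rounded solutions.

*Proof.* Choose $\phi_1,\phi_2,\phi_3\in(1/3,1)$ with sum 2 such that $1,\phi_1,\phi_2$ are linearly independent over $\mathbb Q$. For an integer $c$ and $t\in[0,1]$, put

$$
u_i(t,c)=\phi_i+t(c-1/3).
$$

The integer part $\lfloor u_i(t,c)\rfloor$ moves monotonically from $0$ to $c$ as $t$ goes from 0 to 1. It is identically zero if $c=0$.

If $i\ne j$, then $u_i(t,c)$ and $u_j(t,c')$ are never both integers. Otherwise, eliminating $t$ would give a nontrivial rational relation among $1,\phi_i,\phi_j$, and there is none.

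For $v\in W$, let $c_{v,i}$ be the coefficient of the block of source $i$ that contains $v$, or zero if there is no such block. By (2),

$$
\sum_{i=1}^3u_i(t,c_{v,i})=2 .
$$

The three fractional parts therefore have an integer sum. They are not all zero and each is less than one, so their sum is 1 or 2. Consequently

$$
\sigma_v(t)=\sum_{i=1}^3\lfloor u_i(t,c_{v,i})\rfloor\in\{0,1\},\qquad \sigma_v(0)=0,\quad\sigma_v(1)=1 .
$$

At each jump time, only the integer parts belonging to one source change. The corresponding blocks are disjoint, and each adds $+1$ or $-1$ to all its bits. Since the bits lie in $\{0,1\}$ before and after, each of these changes is a flip. Block $B$ jumps $|c_B|$ times. ∎

### Proof of Theorem 2 and of sufficiency in Theorem 1

Take two models, with mechanisms $k^0$ and $k^1$. For a bit vector $\sigma$ on $W$, put

$$
\psi_\sigma=\sum_{x_H}\prod_{v\in W}k_v^{\sigma_v}.
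$$

Suppose $\sigma$ equals $s$ on a block $B$ of source $i$. Among the mechanisms in $W$, the variables in $B\setminus S_i$ occur only in those of $B$. Summing over these variables first gives

$$
\psi_\sigma=\sum_{x_{H\setminus(B\setminus S_i)}}q_B^{s}\prod_{v\in W\setminus B}k_v^{\sigma_v}.
$$

All terms are positive, so flipping $B$ moves $\psi_\sigma$ by at most $\rho(q_B^0,q_B^1)$ in the distance $\rho$. Lemma 2 now gives the first inequality in (3). This kind of back-and-forth substitution is familiar from the zigzag theorem of Isbell (1966).

Sums do not increase $\rho$, and under products and quotients the distances at most add. Lemma 1 therefore gives the second inequality. In particular, equal source laws give equal effects.

By Hoeffding's inequality, with probability at least $1-\alpha$ every empirical cell is within $\{\log(2N/\alpha)/(2n)\}^{1/2}$ of its true value. Every fitted cell is then within $\eta$ of its true value. If $\eta\le\kappa/2$, each fitted source law is within $2\eta/\kappa$ of the true one in the distance $\rho$. Apply (3), and note that $|a-b|\le|\log a-\log b|$ on $(0,1]$. ∎

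### Constructing indistinguishable models

The next lemma removes the constraints of positivity and normalization. Its auxiliary signs are a version of the parity construction of Shpitser and Pearl (2006).

**Lemma 3.** Let $\mathcal Z_v$, $v\in H$, be finite nonempty sets. For $v\in W$, let $f_v^0$ and $f_v^1$ be real functions of the $z_u\in\mathcal Z_u$ with $u\in H\cap(\{v\}\cup\mathrm{pa}(v))$. Suppose that for every block $B$ of every source $i$,

$$
\sum_{z_{B\setminus S_i}}\prod_{v\in B}f_v^0=\sum_{z_{B\setminus S_i}}\prod_{v\in B}f_v^1
\tag{5}
$$

identically in the remaining arguments. Suppose also that

$$
\sum_{z_H}\prod_{v\in W}f_v^0\ne\sum_{z_H}\prod_{v\in W}f_v^1 .
\tag{6}
$$

Then there are two models with the same source laws and different $\psi$. If $D$ has a child in $W$, they differ in a treatment contrast.

Suppose in addition that (5) holds for all visible pieces, that $D$ and $Y$ are single vertices, and that $D$ has exactly one child in $W$. Then $X_D$ and $X_Y$ can be taken binary.

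*Proof.* Each $X_v$ is a tuple consisting of $z_v$, if $v\in H$, and some signs in $\{-1,1\}$. We say that $v$ *owns* these coordinates. All averages below are uniform.

*Main signs.* For each arrow $u\to v$ with $v\in W$, give $u$ a sign $\gamma_{uv}$. Give each $v\in Y$ a further sign $\gamma_v$. For $v\in W$, define

$$
\chi_v=\prod_{u\in\mathrm{pa}(v)}\gamma_{uv}\times
\begin{cases}
\prod_{w\in W:\,v\to w}\gamma_{vw}, & v\in H,\\
\gamma_v, & v\in Y.
\end{cases}
$$

Every $\chi_v$ contains a sign owned by $v$.

*Auxiliary signs.* Let $g$ index the pairs $(i,C)$ for which $C$ is a visible piece of source $i$ that violates (5). Such a piece is not a block, so the procedure ends with a set $T\supsetneq C$. This set is connected by linking arrows, and each vertex of $T\setminus C$ has a child in $T$ in the graph $G_i$. We need two further facts.

First, $T\cap I_i=\emptyset$, because a randomized vertex meets no linking arrow.

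Second, $T\not\subseteq W$. Some linking arrow $u\to v$ joins $C$ and $T\setminus C$. Since $\mathrm{pa}(C)\setminus C\subseteq S_i$, its tail $u$ lies in $C$, and so $u\in H\setminus S_i$. If $v$ were in $W$, it would belong to the piece $C$.

For each $g$, introduce the following new signs. For every linking arrow $u\to v$ within $T$, give $u$ a sign $\xi_{uv}$. For every $u\in(T\setminus C)\cap S_i$, give $u$ a sign $\zeta_u$ and choose a child of $u$ in $T$.

For $v\in T$, let $\beta_{g,v}$ be the product of the $\xi$'s on the arrows that meet $v$, the sign $\zeta_v$ if it exists, and the signs $\zeta_u$ of the vertices $u$ that chose $v$. Each sign occurs twice, so $\prod_{v\in T}\beta_{g,v}=1$. By connectedness, the product over any nonempty proper subset of $T$ contains some $\xi$ exactly once. For $v\in T\setminus C$, the product $\beta_{g,v}$ contains a sign owned by $v$.

Write $C_g$ and $T_g$ for the two sets. Choose constants $a_{g,v}$, $v\in C_g$, whose product is $-2^{-|T_g\setminus C_g|}$.

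*The two models.* For $s\in\{0,1\}$, let

$$
k_v^s=\frac1{|\mathcal X_v|}
\Big\{1+\varepsilon f_v^s\chi_v\prod_{g:\,v\in C_g}(a_{g,v}+\beta_{g,v})\Big\}
\prod_{g:\,v\in T_g\setminus C_g}\big(1+\tfrac12\beta_{g,v}\big).
$$

The factor in braces is omitted when $v\notin W$. These functions are positive for small $\varepsilon>0$. Averaging first over a main sign owned by $v$, and then over its auxiliary signs, shows that they sum to one.

In source $i$, use the uniform mechanism for $v\in I_i$. For $v\in R_i\setminus I_i$, use the displayed mechanism with the factor in braces omitted.

*The source laws agree.* Expand the factors in braces. The terms are indexed by the set $A\subseteq W\setminus R_i$ of vertices at which the $\varepsilon$ term is chosen. The average of a term over the unrecorded coordinates is a product of three kinds of averages: one over the $z$'s, one over the main signs, and one for each $g$. Only the first depends on $s$.

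The average over the main signs vanishes unless $A$ is a union of visible pieces of source $i$. Indeed, an unrecorded $u\in H$ forces $u$ and its children in $W$ to be all inside or all outside $A$. An unrecorded $u\in Y\cup D$ excludes $u$ and its children from $A$.

Suppose one of these pieces violates (5), and let $g$ be its index. The unrecorded signs of $g$ are exactly the $\xi$'s. The average over them of

$$
\prod_{v\in C_g}(a_{g,v}+\beta_{g,v})\prod_{v\in T_g\setminus C_g}\big(1+\tfrac12\beta_{g,v}\big)
$$

equals $\prod_v a_{g,v}+2^{-|T_g\setminus C_g|}=0$. So this term vanishes as well.

In every remaining term, the average over the $z$'s is a constant times a product of sums that satisfy (5). Hence $P_i^0=P_i^1$.

*The effects differ.* Multiply (1) by the product of all main signs owned by $Y\cup D$, and average over $(y,d)$. A term survives only if $A$ contains $Y$ and, for each arrow in $W$ with tail in $H$, contains both ends or neither. This forces $A=W$.

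Since $T_g\not\subseteq W$, the average for each $g$ is now $\prod_v a_{g,v}\neq0$. The result is therefore a nonzero constant, the same in both models, times $\sum_{z_H}\prod_{v\in W}f_v^s$. By (6), $\psi^0\ne\psi^1$.

If $D$ has a child in $W$, the multiplier contains a sign owned by $D$. Then $\psi^0-\psi^1$ depends on $d$, so some contrast differs. Under the additional hypotheses there are no auxiliary signs, and $D$ and $Y$ each own exactly one sign. ∎

### Proof of necessity and of the running time in Theorem 1

Suppose (2) has no integer solution. The all-one vector is then nonzero in the quotient of $\mathbb Z^W$ by the span of the block indicators. This quotient is a finitely generated abelian group. Hence (2) has no solution modulo some integer $q\ge2$.

For $u\in H$, let $z_u$ have one coordinate $z_{u,B}\in\mathbb Z_q$ for each block $B$ such that $u\in B$ and the source of $B$ does not record $u$. For $v\in W$ and $s\in\{0,1\}$, let $f_v^s$ be the number of vectors $(t_B)_{B\ni v}$ over $\mathbb Z_q$ such that

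$$
\sum_{B\ni v}t_B=s,\qquad t_B=z_{u,B}\ \text{ whenever }u\in\{v\}\cup\mathrm{pa}(v)\text{ and }z_{u,B}\text{ exists}.
$$

Fix a block $B$. All coordinates $z_{u,B}$ are summed in (5). Adding one to each of them turns $f_v^0$ into $f_v^1$ for every $v\in B$, as is seen by adding one to $t_B$. Thus (5) holds.

Each block is connected by arrows whose tails carry its coordinate. In the product over $W$, the values of $t_B$ at the different vertices of $B$ are therefore forced to agree. It follows that $\sum_{z_H}\prod_v f_v^s$ counts the solutions modulo $q$ of the system

$$
\sum_{B\ni v}t_B=s,\qquad v\in W.
$$

This count is positive for $s=0$ and zero for $s=1$. Lemma 3 applies, and the argument has not used $m\le3$.

Finally, there are at most $3|V|$ pieces, and the procedure for each takes at most $|V|$ rounds. Integer solvability of a linear system can be decided in polynomial time (Kannan and Bachem, 1979). ∎

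### Proof of Theorem 3

We use two published results.

* There is a finitely presented group $\Gamma$ for which no algorithm decides whether a given word has trivial image in every finite quotient. This is due to Slobodskoi (1981); see Bridson and Wilton (2015, Theorem 2.1).
* In a finitely generated group of invertible real matrices, every element other than the identity has nontrivial image in some finite quotient (Malcev, 1940).

From a word $w$ we compute a design whose effect is identified exactly when $w$ is trivial in every finite quotient of $\Gamma$. Word problems have been used in a similar spirit for conditional independence implication (Li, 2023).

#### Step 1. From colored blocks to designs

A *block system* is a finite set of *sites* with a family of nonempty subsets, again called blocks. Each block has one of four colors, and blocks of the same color are disjoint.

A *weighting* gives each block a variable $s_B$ with finite nonempty range. It gives each site $v$ two real functions $f_v^0,f_v^1$ of $(s_B)_{B\ni v}$. The weighting is *balanced* if

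$$
\sum_{s_B}\prod_{v\in B}f_v^0=\sum_{s_B}\prod_{v\in B}f_v^1
$$

for every $B$, identically in the other variables. In that case $F(\sigma)=\sum_s\prod_vf_v^{\sigma_v}$ is unchanged by flips. The system is *rigid* if $F(\mathbf 0)=F(\mathbf 1)$ for every balanced weighting.

**Lemma 4.** From a block system one can compute a four-source design with the properties listed in Theorem 3, such that the following holds. If the system is rigid, the effect is identified. If it is not, two models with binary treatment and outcome have the same source laws and different $\Delta$.

*Proof.* Take vertices $D,E,E_1,E_2,E_3,Y$, a vertex $O_v$ for each site, and a vertex $U_B$ for each block. The arrows are

$$
D\to E\to E_i,\qquad O_v\to Y,\qquad U_B\to O_v\ \text{ for }v\in B,
$$

together with $E_i\to O_v$ whenever $v$ lies in no block of color $i\le3$.

Source $i\le3$ omits $D$, $E$, $E_i$ and the $U_B$ of color $i$. Source 4 omits $Y$, the $U_B$ of color 4, and the $O_v$ for which $v$ lies in no block of color 4. Each source records all other vertices.

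Suppose the system is rigid, and take two models with the same source laws. The mechanisms of $E$, $E_i$, $Y$ and $U_B$ agree, since each of these vertices is recorded with its parents in some source. For $B$ of color $i$, source $i$ records $(O_v)_{v\in B}$ and all their parents except $U_B$. The conditional law given those parents is

$$
\sum_{u_B}k_{U_B}(u_B)\prod_{v\in B}k_{O_v},
$$

so this expression agrees in the two models.

Fix the values of all $E_i$ and $O_v$, and absorb each $k_{U_B}$ into one site of $B$. The mechanisms of the $O_v$ then form a balanced weighting. By rigidity, the conditional law of all the $O_v$ given $(E_1,E_2,E_3)$ agrees in the two models. Hence so does $\psi$.

Conversely, take a balanced weighting with $F(\mathbf 0)\ne F(\mathbf 1)$. No color covers all sites, since otherwise flipping its blocks would give equality. So each $E_i$ has a child, and $W=V\setminus\{D\}$.

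In Lemma 3, let $z_{U_B}=s_B$ and let the other $z$'s be constant. Use $f_v^s$ at $O_v$ and the function 1 at all other vertices. In source $i\le3$, the piece containing $E$ is invisible, and it contains every $O_v$ whose site lacks color $i$. In source 4, the same is true of the piece containing $Y$.

Every other piece is either $\{U_B\}\cup\{O_v:v\in B\}$ for a block of color $i$, or a single vertex whose function is 1. Thus all visible pieces satisfy (5), and the last part of Lemma 3 applies. ∎

#### Step 2. Programming with four colors

We build a block system around designated blocks called *dials*. A dial $\mu$ has a color and levels $0,\dots,L_\mu$.

A *guard* for $\mu$ consists of dials $x_1,\dots,x_k$, each with a color different from that of $\mu$, and a set $\Pi$ of integer tuples $(a,n_1,\dots,n_k)$ with

$$
0\le a<L_\mu,\qquad 0\le n_j\le L_{x_j}.
$$

We require that $\Pi$ contain the zero tuple and be invariant under the reflection

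$$
(a,n_1,\dots,n_k)\mapsto(L_\mu-1-a,\ L_{x_1}-n_1,\dots,L_{x_k}-n_k).
$$

Every dial has at least one guard. A move of $\mu$ between levels $a$ and $a+1$ is *allowed* if, for each of its guards, $a$ and the current levels of the $x_j$ form a tuple in $\Pi$.

*Equations.* For a given guard, introduce binary variables $z_1,\dots,z_r$, called *switches*, in groups of sizes $L_\mu-1,L_{x_1},\dots,L_{x_k}$. Require the group sums to equal $a,n_1,\dots,n_k$.

Consider each set $A\subseteq\{1,\dots,r\}$ whose indicator vector has group sums outside $\Pi$. Such a set is nonempty and proper. For each one, add the equation

$$
(r-|A|)\sum_{l\in A}z_l-|A|\sum_{l\notin A}z_l=\sum_{l=1}^{|A|(r-|A|)-1}(u_l-u_l'),
$$

where the $u_l$ and $u_l'$ are new switches. This equation excludes exactly the indicator of $A$ and the indicator of its complement. By reflection invariance, the equations have a binary solution exactly when $(a,n_1,\dots,n_k)\in\Pi$.

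The equations hold at the *bottom*, where all variables are zero. They also hold at the *top*, where all switches equal one, $n_j=L_{x_j}$ and $a=L_\mu-1$.

By repeating terms, write each equation as

$$
\epsilon_0a+\sum_j\epsilon_jy_j=0,\qquad \epsilon_0\in\{0,1\},\quad\epsilon_j\in\{-1,1\},
\tag{7}
$$

where each $y_j$ is a switch or the level of one of the dials $x_1,\dots,x_k$.

*Sites and blocks.* Make each switch a block, with a color different from that of $\mu$. Give it a *private site* that belongs to no other block.

For each equation (7), create a row of sites $v_1,\dots,v_N$, all belonging to $\mu$, with $N\equiv\epsilon_0\pmod 2$. Make each adjacent pair of sites a new block, called a *domino*. Give each term $y_j$ its own interior site $v_l$ with $(-1)^{l-1}=\epsilon_j$, and add that site to the block of $y_j$. The other sites of the row are *spare*. Leave at least two spare sites between successive term sites.

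Color the dominoes with the three colors different from that of $\mu$. At a term site, use the two colors that also differ from the color of the term. The spacing allows the coloring to be completed so that adjacent dominoes have different colors.

The *charge* of a row is $\sum_l(-1)^{l-1}\sigma_{v_l}$. Given dial levels and switch values, its *required charge* is the left side of (7), with $a$ replaced by the level of $\mu$. Include so many spare sites of each parity that every possible required charge can be attained with any prescribed bits at the term sites.

We also use *links*. A link is a new site that belongs to two or three dials of distinct colors, and to a new singleton block of an unused color. Switches, dominoes and these singletons are the *auxiliary blocks*. Each auxiliary block lies within one guard or one link.

A bit vector is *compatible* with given dial levels if every row has its required charge, with the switch values read from the private sites. Compatible vectors exist for all dial levels.

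**Lemma 5.**

(a) Any two vectors compatible with the same levels are connected by flips of auxiliary blocks, performed separately in each guard and link.

(b) Every allowed move of $\mu$ is realized by a flip of $\mu$ between compatible vectors.

(c) The vector $\mathbf 0$ is compatible with all dials at level zero. The vector $\mathbf 1$ is compatible with all dials at their top levels.

*Proof.* Complement the bits at the even positions of a row. A domino flip then exchanges two adjacent unequal bits. Hence domino flips connect all patterns with the same charge.

To change a switch, first use dominoes to make all its term sites equal to its private site, and then flip it. This preserves compatibility. The bit of a link can be changed by its singleton block. This proves (a).

For an allowed move from $a$ to $a+1$, choose switch values that solve the equations of all guards of $\mu$. Their rows have required charge zero, so all their bits can be set to zero. Set to zero also the links of $\mu$ and its term sites in other rows. Flipping $\mu$ now gives a vector compatible with level $a+1$. This proves (b).

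Part (c) holds because the equations are satisfied at the bottom and the top, and a row of ones has charge $\epsilon_0$. ∎

#### Step 3. The system associated with a word

Treat inverses of generators as formal symbols, and include $xx^{-1}$ and $x^{-1}x$ among the relators of $\Gamma$. Let $\Sigma$ consist of the empty word $e$, all single symbols, and all prefixes of $w$ and of the relators. We call the elements of $\Sigma$ *letters*. Take the following *rules*, each an identity between two pairs of letters:

$$
p\cdot x=(px)\cdot e,\qquad r\cdot e=e\cdot e,\qquad a\cdot e=e\cdot a .
$$

Here $px$ is a prefix with last symbol $x$, $r$ is a relator, and $a$ is any letter. The rules hold in $\Gamma$. Conversely, an assignment of square matrices to the letters that satisfies the rules and sends $e$ to the identity defines a representation of $\Gamma$. The matrix of the letter $w$ then represents the word $w$.

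Introduce a primed copy of the letters and rules, with $e'=e$ and $a''=a$. For each $j\in\{1,2,3\}$, with indices taken modulo 3, use three dials.

* The *letter dial* $\lambda_j$ has the color of index $j+1$ among $\{1,2,3\}$. Its levels show a list that begins with two copies of a starting letter and contains every letter of $\Sigma$. The same list follows, reversed and primed. The starting letter is $w$ for $j=1$ and $e$ for $j=2,3$.
* The *rule dial* $\tau_j$ has color 4. For each unprimed rule it has a *cell* of two consecutive levels, which show the two pairs of that rule. The same list of levels follows, reversed and primed.
* The *gate* $J_j$ has color $j$ and levels $0,\dots,4$. It is *on* at level 2 and *off* at the other levels.

The guards are as follows.

1. The dial $\lambda_j$ may move between adjacent levels if they show the same letter, or if $J_{j-1}$ or $J_j$ is on.
2. The dial $\tau_j$ may always move within a cell. It may move between cells if $J_j$ is off.
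3. The gate $J_j$ may always move between levels 0 and 1, and between levels 3 and 4. Its other moves must pass two guards. The *left guard* requires that $J_{j-1}$ be off and that $\lambda_j$ show the first letter of the pair shown by $\tau_j$. The *right guard* requires that $J_{j+1}$ be off and that $\lambda_{j+1}$ show the second letter of that pair.

Each guard allows the move between levels 0 and 1, is invariant under reflection, and involves only dials of other colors.

Add a *product link* in $(J_{j-1},J_j,\lambda_j)$ and a *cell link* in $(J_j,\tau_j)$. The resulting block system is computable from $w$.

#### Step 4. If $w$ is trivial in every finite quotient, the system is rigid

Take a balanced weighting, and divide the sites into three regions. Region $j$ consists of the guards of $\lambda_j$ and $\tau_j$, the left guard of $J_j$, the right guard of $J_{j-1}$, and the two links with index $j$. The blocks $J_j$ and $\tau_j$ lie in regions $j$ and $j+1$. Every other block lies in a single region.

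Given a bit vector, multiply the site functions in region $j$ and sum over the variables of the blocks confined to that region. The result is a matrix $K_j$. Its rows are indexed by $(s_{J_{j-1}},s_{\tau_{j-1}})$ and its columns by $(s_{J_j},s_{\tau_j})$. Then

$$
F(\sigma)=\operatorname{tr}(K_1K_2K_3).
$$

By balance, flipping a block confined to region $j$ leaves $K_j$ unchanged. Flipping $J_j$ or $\tau_j$ leaves the product $K_jK_{j+1}$ unchanged.

By Lemma 5(a), on compatible vectors $K_j$ depends only on the levels of the five dials that meet region $j$. By Lemma 5(b), allowed moves of $\lambda_j$ preserve $K_j$, and allowed moves of $J_j$ and $\tau_j$ preserve $K_jK_{j+1}$.

Put all gates and rule dials at level zero, and suppose $\lambda_j,\lambda_{j+1}$ show one pair of a rule. Move $\tau_j$ to that pair and turn $J_j$ on. Move the two letter dials to any levels showing the other pair, and move $\tau_j$ within its cell. Then return $J_j$ and $\tau_j$ to level zero. All these moves are allowed, and none changes $K_jK_{j+1}$.

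For each $a\in\Sigma$, choose a level of $\lambda_j$ that shows $a$, using level zero for the starting letter. Let $K_j(a)$ be the corresponding matrix. We have shown that

$$
K_j(a)K_{j+1}(b)=K_j(c)K_{j+1}(d)\qquad\text{for every rule }a\cdot b=c\cdot d .
$$

Let $\mathbf K(a)$ be the square block matrix with $K_j(a)$ in position $(j-1,j)$ and zeros elsewhere. These matrices satisfy the rules. In particular, they commute with $\mathbf E=\mathbf K(e)$.

Decompose the space into the part on which $\mathbf E$ is invertible and the part on which it is nilpotent. Both parts are invariant under every $\mathbf K(a)$.

On the first part, $a\mapsto\mathbf K(a)\mathbf E^{-1}$ defines a representation of $\Gamma$. By Malcev's theorem and the hypothesis on $w$, it sends $w$ to the identity. On the second part, both $\mathbf K(w)\mathbf E^2$ and $\mathbf E^3$ are nilpotent and so have trace zero. Therefore

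$$
\operatorname{tr}\{\mathbf K(w)\mathbf E^2\}=\operatorname{tr}(\mathbf E^3).
$$

Each side is a sum of three cyclic traces, and these are equal by the rule $w\cdot e=e\cdot w$. Thus

$$
F(\mathbf 0)=\operatorname{tr}\{K_1(w)K_2(e)K_3(e)\}=\operatorname{tr}\{K_1(e)K_2(e)K_3(e)\}.
$$

By the rule $e\cdot e=e\cdot e$, the last trace does not depend on which levels showing $e$ are used. The same argument for the primed letters shows that it also equals the trace with all letter dials at their top levels, where they show $(w',e,e)$.

From that position, each gate in turn can move from level 0 to level 4, because the pairs $(w',e)$, $(e,e)$ and $(e,w')$ all occur in cells. The rule dials can then move to their top levels. By Lemma 5(c), the trace is now $F(\mathbf 1)$. Hence $F(\mathbf 0)=F(\mathbf 1)$.

#### Step 5. If $w$ is nontrivial in a finite quotient, the system is not rigid

Let $Q$ be such a quotient. For $a\in\Sigma$, let $[a]$ be its image in $Q$, and put $[a']=1$. All rules, primed and unprimed, hold for these values.

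Choose an integer $q$ larger than every possible absolute value of the left side of (7), allowing $-1\le a\le L_\mu$. Define the block variables as follows.

* A switch has a *count* in $\{0,1\}$, and a domino has a count in $\mathbb Z_q$.
* A dial has a count equal to one of its levels.
* The gate $J_j$ carries, in addition, an element $g_j\in Q$. When it is on, it also records a cell of $\tau_j$.
* The singleton block of a link has a constant variable.

At each site $v$ other than a link, let $f_v^s$ be the indicator that the counts of the blocks containing $v$ sum to $s$ modulo $q$.

At links, let $f^0=f^1$, defined as follows. The cell link is the indicator that $J_j$ is off or records the cell containing the level of $\tau_j$. The product link is zero if both its gates are on. Otherwise it is the indicator of

$$
g_j=g_{j-1}[b_j].
$$

Here $b_j$ is the letter shown by $\lambda_j$ if both gates are off. If $J_j$ is on, $b_j$ is the first letter of the first pair in the cell it records. If $J_{j-1}$ is on, $b_j$ is the second letter of the first pair in the cell that gate records.

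*Balance for auxiliary blocks.* For the singleton block of a link, balance is immediate. For a domino, add one to its count. For a switch, the private site forces the count to equal $s$, and the two resulting products agree.

*Balance for a dial $\mu$.* Fix all other variables. The product of the count indicators at the sites of $\mu$ is the same for level $a$ with bits 0 as for level $a+1$ with bits 1.

Suppose this product is nonzero for some $a$ with $-1\le a\le L_\mu$. Take the alternating sum of the congruences along each row of each guard of $\mu$. The domino counts cancel, which gives (7) modulo $q$, and hence over the integers. So $0\le a<L_\mu$, and the move between $a$ and $a+1$ is allowed.

It remains to check that an allowed move preserves the product of the link functions of $\mu$, after summing over any additional coordinates that $\mu$ carries.

For $\lambda_j$, the link depends only on the letter shown, and only when both gates are off. For $\tau_j$, it depends only on the cell, and only when $J_j$ is on. Allowed moves preserve both.

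For $J_j$, moves between two off levels change nothing. When it turns on or off, the neighboring gates are off and the letter dials show the pair $(b,c)$ shown by $\tau_j$. With $J_j$ off, summing over $g_j$ gives the indicator of

$$
g_{j+1}=g_{j-1}[b][c].
$$

With $J_j$ on, the cell link forces the recorded cell to be that of $\tau_j$. The sum is then the same indicator, with $(b,c)$ replaced by the first pair of that cell. The two pairs in a cell have the same product in $Q$. The weighting is therefore balanced.

*The two totals.* When all bits are 0, all switches are 0. The equations then put every dial at level zero and determine the domino counts uniquely. The product links require $[w][e][e]=1$, which is false. So $F(\mathbf 0)=0$.

When all bits are 1, all switches are 1 and every dial is at its top level. The domino counts are determined successively along each row. The last congruence in the row holds because (7) holds at the top. The product links require $[w'][e][e]=1$, which is true. So $F(\mathbf 1)=|Q|\neq0$.

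Steps 4 and 5 show that the system is rigid exactly when $w$ is trivial in every finite quotient of $\Gamma$. By Lemma 4, an algorithm for either identification problem in Theorem 3 would decide this property of $w$. That contradicts Slobodskoi's theorem. ∎
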